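\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\kld}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Gtr}{G_{\mathrm{tr}}}

\title{On the price of a finite context window in regularized decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much value is lost when a policy in a regularized, partially observed decision process sees only its last $\ell$ actions and observations. We assume that the optimal action probabilities are bounded below, but need no mixing, observability or filter stability. To leading order, the minimax loss per step is $\kappa\log(n)/\ell$ when the $n$ states can be tracked from the full history, and $\kappa\,\frac{n-1}{2}\log(H)/\ell$ for $n$ hidden states and effective horizon $H$. The constant $\kappa$ is an explicit ratio of the Bregman divergence of the regularizer to the KL-divergence, and for entropy regularization it equals the temperature.
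\end{abstract}

Let $(\Sc,\Ac,\Oc,P,r,\rho,\gamma)$ be a finite partially observed Markov decision process (POMDP) with $|\Ac|\ge2$, discount $\gamma\in[0,1)$ and effective horizon $H=1/(1-\gamma)$. The first state and observation $(s_0,o_0)$ are drawn from $\rho$. Action $a_t$ earns $r(s_t,a_t)$ and leads to $(s_{t+1},o_{t+1})\sim P(\cdot\mid s_t,a_t)$. The history $h_t=(o_0,(a_0,o_1),\dots,(a_{t-1},o_t))$ is a string of $t+1$ symbols, and a policy $\pi$ maps it to a distribution $\pi_t\in\Delta(\Ac)$. A \emph{window-$\ell$ policy} is a fixed function of the last $\ell$ symbols, or of the whole history when that is shorter. It has no other memory and no clock.

The regularizer $\Omega:\Delta(\Ac)\to\reals$ is continuous, and on the relative interior it is twice continuously differentiable with positive definite Hessian. Derivatives are taken along the simplex, and logarithms are natural. The value of a policy and its suboptimality per step are
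\[
V^\pi=\E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\Omega(\pi_t)\big),\qquad
\gap(\pi)=(1-\gamma)\Big(\max_{\pi'}V^{\pi'}-V^\pi\Big).
\]
The belief $b_t\in\Delta(\Sc)$ is the law of $s_t$ given $h_t$. Beliefs are the states of a regularized MDP \cite{geist}, whose optimal values and policy we denote by $V^\star(b)$, $Q^\star(b,a)$ and $\pi^\star(b)$. So that every belief can be updated along every history, we let an observation of probability zero send the belief to a fixed point mass.

Fix $p\in(0,1/|\Ac|)$, let $\Delta_p=\{\nu\in\Delta(\Ac):\min_a\nu(a)\ge p\}$, and fix $R\ge\max_{\nu\in\Delta_p}\|\nabla\Omega(\nu)\|_\infty$. We study two classes of processes with at most $n\ge2$ states, horizon $H$ and any finite observation set.
\begin{itemize}
\item In the \emph{trackable} class, $o_0$ determines $s_0$, the triple $(s_t,a_t,o_{t+1})$ determines $s_{t+1}$, and $\pi^\star(b)\in\Delta_p$ for every point mass $b$. These are the dynamics of regular decision processes \cite{brafman}, and of multi-task problems whose task is announced only at the start.
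\item In the \emph{general} class, the dynamics are arbitrary, $|r|\le R$, and $\pi^\star(b)\in\Delta_p$ for every belief $b$.
\end{itemize}
We write $\Gtr(n,H,\ell)$ and $G(n,H,\ell)$ for the supremum over the respective class of $\inf_\pi\gap(\pi)$, where $\pi$ ranges over window-$\ell$ policies.

Both quantities are governed by the Bregman divergence $D_\Omega(q,\nu)=\Omega(q)-\Omega(\nu)-\nabla\Omega(\nu)^\top(q-\nu)$, through the constant
\begin{equation}\label{e-kappa}
\kappa=\max_{\nu\in\Delta_p}\kappa(\nu),\qquad \kappa(\nu)=\inf_{q\in\Delta(\Ac),\,q\ne\nu}\frac{D_\Omega(q,\nu)}{\kld{q}{\nu}}.
\end{equation}
The function $\kappa(\cdot)$ is continuous and positive. Indeed, write $q=\nu+x(y-\nu)$ with $y$ on the relative boundary and $x\in(0,1]$. By Taylor's theorem the ratio extends to $x=0$ as a positive, jointly continuous function of $(\nu,y,x)$, and $(y,x)$ then ranges over a compact set.

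Our starting point is the identity of O'Donoghue \cite{odonoghue}, which we need for beliefs and history-dependent policies.

\begin{lem}\label{l-id}
In either class, a policy $\pi$ started from belief $b$ (a point mass in the trackable case) satisfies
\[
V^\star(b)-V^\pi(b)=\E\sum_{t\ge0}\gamma^tD_\Omega(\pi_t,\pi^\star(b_t)).
\]
\end{lem}
\begin{proof}
Since $\pi^\star(b_t)$ is interior, $Q^\star(b_t,\cdot)-\nabla\Omega(\pi^\star(b_t))$ is a constant vector. Hence $D_\Omega(\pi_t,\pi^\star(b_t))=V^\star(b_t)-\pi_t^\top Q^\star(b_t,\cdot)+\Omega(\pi_t)$. Multiply by $\gamma^t$, take expectations and telescope.
\end{proof}

We call $D_\Omega(\pi_t,\pi^\star(b_t))$ the \emph{loss} at time $t$. A window policy can retain information by writing it into its own actions before it leaves the window. The next lemma does this at a loss of about $\kappa$ per nat. Two features make this a nonstandard coding problem. The decoder does not know which policy is being perturbed, since that depends on the message. Decoding must also never fail, since an error could persist for the whole horizon. Label two of the actions $0$ and $1$.

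\begin{restatable}{lem}{lemcode}\label{l-code}
For $\epsilon\in(0,1/2)$ there is $C=C(\Omega,p,\epsilon)$ with the following property. Take a process in either class, beliefs $b^1,\dots,b^N$ with $N\ge2$ (point masses in the trackable case), and $\ell\ge C\log N$. Then there are integers $k,L$ with $k+3\le\ell-L\le\epsilon\ell$, and $L$-step policies $\sigma_1,\dots,\sigma_N$, such that:
\begin{enumerate}
\item[(a)] each $\sigma_i$ begins with the actions $1\,0^{k+1}\,1$ and never again plays $k+1$ consecutive zeros;
\item[(b)] a single decoder recovers $i$ with certainty from the first $\ell-L$ action-observation pairs of $\sigma_i$;
\item[(c)] started from $b^i$, the policy $\sigma_i$ has expected total loss at most $(\kappa+\epsilon)\log N+C\log\ell$.
\end{enumerate}
Properties (a) and (b) hold for every sequence of observations.
\end{restatable}

In the general class we must also decide what to write. The \emph{value vector} of a policy lists its values from each hidden starting state. Let $\alpha_b$ be the value vector of the policy that follows $\pi^\star$ from belief $b$. Then $V^\star(b)=b^\top\alpha_b$, and $V^\star(b)\ge b^\top\alpha$ for every value vector $\alpha$. Rounding beliefs to accuracy $1/H$ would take $(n-1)\log H$ nats. Convexity saves half of them.

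\begin{restatable}{lem}{lemcover}\label{l-cover}
For $\epsilon\in(0,1/2)$ and any process in the general class, there are beliefs $b^1,\dots,b^N$ with
\[
\log N\le\tfrac{n-1}{2}\log H+C(\Omega,R,\epsilon)\,n\log n
\]
and the following property. Suppose that value vectors $\beta_1,\dots,\beta_N$ satisfy $(b^i)^\top\beta_i\ge V^\star(b^i)-c$ for all $i$. Then for every value vector $\alpha$ there is a distribution $\mu$ on $\{1,\dots,N\}$ with
\[
\sum_i\mu(i)\beta_i(s)\ge\alpha(s)-\frac{c+1}{1-\epsilon},\qquad s\in\Sc.
\]
\end{restatable}

Both lemmas are proved in the appendix. In our main theorem, $x\ll y$ means $x/y\to0$.

\begin{thm}\label{t-main}
For every $\epsilon>0$ there is $C=C(\Omega,p,R,\epsilon)$ such that, for all $n$ and $H$,
\begin{align}
\Gtr(n,H,\ell)&\le\frac{(\kappa+\epsilon)\log n+C\log\ell}{\ell}&&\text{if }\ell\ge C\log n,\label{e-up1}\\
G(n,H,\ell)&\le\frac{(\kappa+\epsilon)\frac{n-1}{2}\log H+Cn\log n+C\log\ell}{\ell}&&\text{if }\ell\ge Cn\log(nH).\label{e-up2}
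\end{align}
Moreover, both leading terms are exact. As $\ell\to\infty$,
\begin{align}
\Gtr(n,H,\ell)&=(\kappa+o(1))\,\frac{\log n}{\ell}&&\text{if }\log\ell\ll\log n\ll\ell\ll H,\label{e-ex1}\\
G(n,H,\ell)&=(\kappa+o(1))\,\frac{n-1}{2}\,\frac{\log H}{\ell}&&\text{if $n\ge2$ is fixed and }\log\ell\ll\log H\ll\ell.\label{e-ex2}
\end{align}
The lower bounds hold even for window policies that are also given the time $t$.
\end{thm}

\begin{proof}
We prove \eqref{e-up1} and \eqref{e-up2} here, and the lower bounds in Appendix~\ref{s-lower}. It suffices to obtain the upper bounds with $O(\epsilon)$ in place of $\epsilon$.

Take policies $\sigma_i$ from Lemma~\ref{l-code}, for beliefs to be chosen below, and let $c$ be the bound in (c). Cut time into blocks of $L$ steps. A \emph{block controller} follows $\pi^\star$ in block $0$. In each later block it privately draws an index $i$ and runs $\sigma_i$, paying the regularizer of $\sigma_i$. The law of the index depends only on the index and the action-observation pairs of the previous block, or on $h_L$ in the case of block $1$.

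We claim that some window-$\ell$ policy has at least the value of any given block controller. Let $\pi_t$ be the conditional expectation, given $h_t$, of the controller's action distribution. This policy induces the same law of states, actions and observations, and by Jensen's inequality it pays no more regularization. It remains to compute $\pi_t$ from the window.

For $t<\ell$ the whole history is visible. For $t\ge\ell$, property (a) shows that the most recent run of $k+1$ zeros lies in the window and marks the beginning of a block. It therefore reveals $t\bmod L$. If $t\bmod L\ge\ell-L$, then (b) gives the current index and hence $\pi_t$. Otherwise the window contains the whole previous block, so (b) gives the previous index and hence the prior law of the current one. The posterior probability of index $i$ is proportional to this prior times the product of the probabilities that $\sigma_i$ assigns to the actions of the current block. This again determines $\pi_t$, which proves the claim.

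In the trackable class, take the $b^i$ to be the point masses, and let the index be the state at the start of the block. By Lemma~\ref{l-id} and (c),
\[
\gap(\pi)\le(1-\gamma)\sum_{j\ge1}\gamma^{jL}c=\frac{(1-\gamma)\gamma^L}{1-\gamma^L}\,c\le\frac cL.
\]
Since $L\ge(1-\epsilon)\ell$, this gives \eqref{e-up1}.

In the general class, take the $b^i$ from Lemma~\ref{l-cover}, and let $b^{i,h}$ be the update of $b^i$ along a block $h$. Let $\beta_i$ be the value vector of running $\sigma_i$ and then following $\pi^\star$ from $b^{i,h}$. Lemma~\ref{l-id} and (c) give $(b^i)^\top\beta_i\ge V^\star(b^i)-c$. Put $c'=(c+1)/(1-\epsilon)$, and draw the next index from the distribution $\mu(\cdot\mid i,h)$ that Lemma~\ref{l-cover} provides for $\alpha_{b^{i,h}}$.

Let $W_i(s)$ be the value of this controller from index $i$ and state $s$, and let $e=\max_{i,s}(\beta_i(s)-W_i(s))$. The two values agree on the first $L$ steps, so
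\[
\beta_i(s)-W_i(s)=\gamma^L\,\E\Big[\alpha_{b^{i,h}}(s_L)-\sum_j\mu(j\mid i,h)W_j(s_L)\Big]\le\gamma^L(c'+e).
\]
Thus $e\le\gamma^Lc'/(1-\gamma^L)$. After block $0$, draw the index from the distribution provided for $\alpha_{b_L}$. The same computation gives $\gap(\pi)\le(1-\gamma)\gamma^L(c'+e)\le c'/L$, and \eqref{e-up2} follows.
\end{proof}

Now let $\Omega=-\tau\,\Ent$, where $\Ent$ is entropy and $\tau>0$. The ratio in \eqref{e-kappa} is then identically $\tau$. Also, $\pi^\star(b)\in\Delta_p$ holds with $p=e^{-u/\tau}/|\Ac|$ whenever $Q^\star(b,a)-Q^\star(b,a')\le u$ for all actions $a,a'$. Our assumption thus says that a single wrong action has bounded cost, which is the recoverability condition of imitation learning \cite{ross}. Lemma~\ref{l-id} and Theorem~\ref{t-main} give the following, in which the leading terms do not depend on $p$.

\begin{cor}
Let $\Omega=-\tau\,\Ent$. In the regimes of \eqref{e-ex1} and \eqref{e-ex2} respectively, with the infimum taken over window-$\ell$ policies,
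\[
\sup_{\text{processes}}\ \inf_\pi\ (1-\gamma)\,\E\sum_{t\ge0}\gamma^t\,\kld{\pi_t}{\pi^\star(b_t)}
=\frac{1+o(1)}{\ell}\times
\begin{cases}\log n&\text{(trackable class)},\\ \frac{n-1}{2}\log H&\text{(general class)}.\end{cases}
\]
The minimax suboptimality per step is $\tau$ times this quantity.
\end{cor}

The closest earlier result concerns prediction. Sharan, Kakade, Liang and Valiant \cite{sharan} showed that a window of length $\ell$ predicts any $n$-state hidden Markov model with average KL error $\log(n)/\ell$. In control the divergence is reversed and is evaluated on the agent's own trajectories. The corollary shows that their rate survives for trackable states, while for hidden states it becomes linear in $n$ and acquires a factor $\log H$.

For POMDPs, truncating the history gives an error of order $\gamma^\ell$, which is useful only when $\ell$ exceeds $H$. The quantitative guarantees for shorter windows in \cite{kara,golowich,demirci,jordan} rest on filter stability or observability. They can decay exponentially in $\ell$, and their assumptions neither imply nor follow from ours. Without any assumption, finite windows can fail in the long-run average limit \cite{chatterjee}. Controllers with a separate internal memory are studied in \cite{yu,kutay}. We know of no earlier exact minimax rate for window policies. Our result concerns what such policies can represent: the construction uses the model, and we do not claim that it is efficient.

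Several ingredients have precedents. Encoding a state in past actions is a known device in repeated games \cite{barlo}, and communication through the actions of an MDP is studied in \cite{sokota,wu}. The number $1/\kappa(\nu)$ is a capacity per unit cost in the sense of Verd\'u \cite{verdu}, and we remove the randomness of the codebook in the manner of Ahlswede \cite{ahlswede}. Lemma~\ref{l-cover} builds on Dudley's approximation of convex bodies \cite{dudley}, and the use of mixtures of value vectors to form a controller follows \cite{yu}. The lower bound in \eqref{e-ex2} adapts the information argument of Braverman, Garg and Woodruff for the coin problem \cite{braverman}, sharpened here to give the exact constant in every dimension.

\begin{thebibliography}{99}\small
\bibitem{ahlswede} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 44, 1978.
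\bibitem{barlo} M.~Barlo, G.~Carmona, and H.~Sabourian. Bounded memory folk theorem. \emph{Journal of Economic Theory}, 163, 2016.
\bibitem{brafman} R.~Brafman and G.~De~Giacomo. Regular decision processes: A model for non-Markovian domains. In \emph{IJCAI}, 2019.
\bibitem{braverman} M.~Braverman, S.~Garg, and D.~Woodruff. The coin problem with applications to data streams. In \emph{FOCS}, 2020.
\bibitem{chatterjee} K.~Chatterjee, R.~Saona, and B.~Ziliotto. The complexity of POMDPs with long-run average objectives. arXiv:1904.13360, 2019.
\bibitem{demirci} Y.~E. Demirci, A.~D. Kara, and S.~Y\"uksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.
\bibitem{dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.
\bibitem{geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.
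\bibitem{golowich} N.~Golowich, A.~Moitra, and D.~Rohatgi. Planning and learning in partially observable systems via filter stability. In \emph{STOC}, 2023.
\bibitem{jordan} P.~Jordan and M.~Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.
\bibitem{kara} A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{kutay} E.~Kutay, A.~Eryilmaz, and N.~Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.
\bibitem{odonoghue} B.~O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv preprint, October 2022.
\bibitem{ross} S.~Ross, G.~Gordon, and J.~A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In \emph{AISTATS}, 2011.
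\bibitem{sharan} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. In \emph{STOC}, 2018.
\bibitem{sokota} S.~Sokota et al. Communicating via Markov decision processes. In \emph{ICML}, 2022.
\bibitem{verdu} S.~Verd\'u. On channel capacity per unit cost. \emph{IEEE Transactions on Information Theory}, 36, 1990.
\bibitem{wu} H.~Wu, G.~Chen, and D.~G\"und\"uz. Actions speak louder than words: Rate-reward trade-off in Markov decision processes. arXiv:2502.03335, 2025.
\bibitem{yu} H.~Yu and D.~P. Bertsekas. On near optimality of the set of finite-state controllers for average cost POMDP. \emph{Mathematics of Operations Research}, 33, 2008.
\end{thebibliography}

\appendix

\section{Proof of the coding lemma}
\lemcode*
\begin{proof}
It suffices to prove (c) with $O(\epsilon)$ in place of $\epsilon$. Constants $C$ depend only on $\Omega,p,\epsilon$ and may change from line to line. No step has loss greater than $D_{\max}=\max\{D_\Omega(q,\nu):q\in\Delta(\Ac),\,\nu\in\Delta_p\}<\infty$.

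\emph{One step.} There are a number $k_0>0$ and, for each $\nu\in\Delta_p$, a distribution $q_\nu$ such that
\[
D_\Omega(q_\nu,\nu)\le(\kappa+\epsilon)\,\kld{q_\nu}{\nu},\qquad\kld{q_\nu}{\nu}\ge k_0.
\]
Indeed, a $q$ that satisfies the first inequality strictly at $\nu$ satisfies it on a neighborhood of $\nu$ where the KL-divergence is bounded below, and finitely many such neighborhoods cover $\Delta_p$.

Let $\lambda=\min\{k_0/2,\,\epsilon pk_0^2\}$ and $\eta=\lambda/\kld{q_\nu}{\nu}\le1/2$. For a \emph{key} $u\in[0,1]$, put $\nu[u]=q_\nu$ if $u\le\eta$, and $\nu[u]=\nu$ otherwise. When $u$ is uniform, the mean of $\nu[u]$ is $\bar\nu=(1-\eta)\nu+\eta q_\nu$, whose entries are at least $p/2$. Moreover,
\begin{align}
\E\,D_\Omega(\nu[u],\nu)&\le(\kappa+\epsilon)\lambda,\label{e-cost}\\
\E\,\kld{\nu[u]}{\bar\nu}&=\lambda-\kld{\bar\nu}{\nu}\ge\lambda-\eta^2/p\ge(1-\epsilon)\lambda,\label{e-info}
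\end{align}
where we bounded the KL-divergence by the $\chi^2$-divergence. If $a\sim\nu[u]$, then $\log(\nu[u](a)/\bar\nu(a))$ has second moment at most $C$, because $x\log^2x$ is bounded on $[0,1]$.

\emph{The policies.} Set
\[
m=\Big\lceil\frac{(1+\epsilon)\log N}{(1-\epsilon)\lambda}\Big\rceil,\qquad
k=\Big\lceil\frac{4\log\ell}{p}\Big\rceil,\qquad
J=\Big\lceil\frac{\log(2N)}{\log(1+\epsilon)}\Big\rceil.
\]
A \emph{codebook} is an array of keys $(u_{j,t})_{j\le N,\,t\le m}$. Draw $J$ codebooks, with all keys independent and uniform. To \emph{spell} bits $x_1,\dots,x_d$ is to play the actions $1x_11x_2\cdots1x_d1$. For a message $i$ and a codebook number $g$, the policy $\sigma_{i,g}$ acts as follows.
\begin{enumerate}
\item Play $1\,0^{k+1}\,1$, and spell $g$ using $\lceil\log_2J\rceil$ bits.
\item For $t=1,\dots,m$, draw the action $a_t$ from $\nu_{i,t}[u_{i,t}]$, using codebook $g$. Here $\nu_{j,t}$ is $\pi^\star$ evaluated at the update of $b^j$ along the block so far.
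\item Let $\hat\imath$ be the smallest maximizer of $\Lambda_j=\prod_{t\le m}\nu_{j,t}[u_{j,t}](a_t)$. Spell one bit that says whether $\hat\imath=i$. If $\hat\imath\ne i$, also spell $i$ using $\lceil\log_2N\rceil$ bits.
\item Follow $\pi^\star$ from the update of $b^i$ until the block ends.
\end{enumerate}
In stages 2 and 4 there is one \emph{override}: if the preceding $k$ actions were all $0$, play $1$.

Property (a) is immediate. A decoder can read $g$, compute $\hat\imath$ and read the correction, so it always recovers $i$. Stages 1--3 take at most $\ell_0\le C\log(N\ell)$ steps. Put $L=\ell-\ell_0$, which gives (b). If the constant in the hypothesis $\ell\ge C\log N$ is large enough, then $\ell_0\le\epsilon\ell$.

\emph{Average loss.} Start $\sigma_{i,g}$ from $b^i$, average over codebook $g$, and first suppress the override. Let $\bar\Lambda_j=\prod_t\bar\nu_{j,t}(a_t)$. Each key $u_{i,t}$ is independent of the history preceding its use. By \eqref{e-info}, $\log(\Lambda_i/\bar\Lambda_i)$ is therefore a sum of $m$ terms with conditional means at least $(1-\epsilon)\lambda$ and conditional variances at most $C$. Chebyshev's inequality for the associated martingale gives
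\[
\Prob\big(\Lambda_i\le N^{1+\epsilon/2}\bar\Lambda_i\big)\le\frac{Cm}{\log^2N}\le\frac{C}{\log N}.
\]
For $j\ne i$, the keys of $j$ are independent of the history up to the end of stage 2. That history is distributed as if stage 2 used the policy $\bar\nu_{i,t}$. Hence $\E[\Lambda_j/\bar\Lambda_i]=\E[\bar\Lambda_j/\bar\Lambda_i]=1$, since $\bar\Lambda_j/\bar\Lambda_i$ is the likelihood ratio of two policies in the same environment. By Markov's inequality and a union bound,
\[
\Prob\big(\Lambda_j\ge N^{1+\epsilon/2}\bar\Lambda_i\text{ for some }j\ne i\big)\le N^{-\epsilon/2}.
\]
Thus $\Prob(\hat\imath\ne i)\le C/\log N$, and stage 3 has expected loss at most $C$. Stage 1 has loss at most $C\log\ell$. Stage 2 has expected loss at most $(\kappa+\epsilon)\lambda m$ by \eqref{e-cost}, and stage 4 has none.

Each action in stages 2 and 4 equals $0$ with conditional probability at most $1-p/2$. The processes with and without the override can therefore be coupled to agree except with probability $L(1-p/2)^k\le1/\ell$. So the override adds at most $D_{\max}$ to the expected loss. In total, the expected loss averaged over the codebook is at most $\bar c=(\kappa+O(\epsilon))\log N+C\log\ell$.

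\emph{Fixing the codebooks.} Given codebook $g$, the expected loss of $\sigma_{i,g}$ is nonnegative, so it exceeds $(1+\epsilon)\bar c$ with probability at most $1/(1+\epsilon)$. These events are independent across $g$, and $N(1+\epsilon)^{-J}\le1/2$. Hence there is a choice of codebooks in which every $i$ has some $g(i)$ with expected loss at most $(1+\epsilon)\bar c$. Take $\sigma_i=\sigma_{i,g(i)}$.
\end{proof}

\section{Proof of the covering lemma}
\lemcover*
\begin{proof}
We may take $\Sc=\{1,\dots,n\}$. Value vectors have entries bounded by $R'H$, where $R'=1+R+\max|\Omega|$. For a belief $b$, define $x_b,y_b\in\reals^{n-1}$ by $x_b(s)=b(s)$ and $y_b(s)=(\alpha_b(s)-\alpha_b(n))/(R'H)$. Since $V^\star(b')\ge b'^\top\alpha_b$, any two beliefs satisfy
\begin{align*}
V^\star(b)-b^\top\alpha_{b'}&\le(b-b')^\top(\alpha_b-\alpha_{b'})=R'H\,(x_b-x_{b'})^\top(y_b-y_{b'})\\
&\le\tfrac14R'H\,\|(x_b+y_b)-(x_{b'}+y_{b'})\|_2^2.
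\end{align*}
The points $x_b+y_b$ lie in $[-2,3]^{n-1}$. Cover this set by at most $(4\sqrt{nR'H})^{n-1}$ cubes of side $2/\sqrt{nR'H}$, and choose one belief $b'$ for each cube that contains such a point. The corresponding compact convex sets
\[
K=\{b\in\Delta(\Sc):V^\star(b)-b^\top\alpha_{b'}\le1\}
\]
then cover $\Delta(\Sc)$.

Each $K$ has a subset $F$ of at most $(3n/\epsilon)^{n-1}$ points that meets $(1-\epsilon)b+\epsilon K$ for every $b\in K$. This is trivial if $K$ is a point. Otherwise let $d$ be its dimension, and choose affine coordinates in which a simplex of maximal volume in $K$ has vertices $0,e_1,\dots,e_d$. Maximality gives $K\subseteq[-1,1]^d$, and convexity gives $[0,1/d]^d\subseteq K$. Each set $(1-\epsilon)b+\epsilon K\subseteq K$ thus contains a cube of side $\epsilon/d$, so $F=K\cap(\epsilon/d)\Z^d$ works. Let $b^1,\dots,b^N$ list the points of all the sets $F$, repeating one if needed to have $N\ge2$. The bound on $\log N$ follows.

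Now fix a belief $b$ and a set $K$ that contains it. Choose $b^i=(1-\epsilon)b+\epsilon\tilde b$ with $\tilde b\in K$. Then
\[
V^\star(b^i)\ge(b^i)^\top\alpha_{b'}\ge(1-\epsilon)V^\star(b)+\epsilon V^\star(\tilde b)-1.
\]
Since $\tilde b^\top\beta_i\le V^\star(\tilde b)$, it follows that
\[
(1-\epsilon)\,b^\top\beta_i=(b^i)^\top\beta_i-\epsilon\,\tilde b^\top\beta_i\ge(1-\epsilon)V^\star(b)-c-1.
\]
As $V^\star(b)\ge b^\top\alpha$, we have $\min_b\max_ib^\top(\beta_i-\alpha)\ge-(c+1)/(1-\epsilon)$. The minimax theorem supplies $\mu$.
\end{proof}

\section{Proof of the lower bounds}\label{s-lower}
Fix $\epsilon\in(0,1/4)$, and let $\pi$ be any window-$\ell$ policy, possibly depending on $t$. We write $I$ for mutual information and $\mmse(U\mid W)=\E\|U-\E[U\mid W]\|_2^2$. We use the standard bound
\begin{equation}\label{e-mi}
I(U;W)\le\E\,\kld{\Prob_{W\mid U}}{\mathbb{Q}}\qquad\text{for every fixed law }\mathbb{Q}.
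\end{equation}
The weights $w_t=(1-\gamma)\gamma^t(1-\epsilon/H)^t$ are nonincreasing and satisfy $w_t\le1/H$ and $1-\epsilon\le\sum_tw_t\le1$. Both constructions take their rewards from the following lemma.

\begin{lem}\label{l-path}
There are a continuously differentiable path $(\nu_x)_{x\in[0,1]}$ in $\Delta_p$, a function $\hat x:\Delta(\Ac)\to\reals$ and a number $c_0>0$ such that $r_x=\nabla\Omega(\nu_x)$ is affine in $x$ and, for all $q$ and $x$,
\[
D_\Omega(q,\nu_x)\ge(1-\epsilon)\kappa\,\kld{q}{\nu_x}\ge c_0\,(x-\hat x(q))^2.
\]
\end{lem}
\begin{proof}
By continuity, $\kappa(\nu)\ge(1-\epsilon)\kappa$ on some nonempty open subset of the relative interior of $\Delta_p$. By the inverse function theorem, the image of this subset under $\nabla\Omega$ contains a segment $r_x=r_0+xv$, with $v\neq0$, whose preimage $\nu_x$ is continuously differentiable. The derivative of $v^\top\nu_x$ is $v^\top\nabla^2\Omega(\nu_x)^{-1}v>0$, so $x=\psi(v^\top\nu_x)$ for a Lipschitz function $\psi:\reals\to\reals$. Put $\hat x(q)=\psi(v^\top q)$ and apply Pinsker's inequality.
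\end{proof}

In both constructions the actions affect neither states nor observations. The optimal policy at a belief with mean reward vector $r_x$ is therefore $\nu_x$, and the processes belong to the required classes.

\begin{proof}[Proof of the lower bound in \eqref{e-ex1}]
Let $d=\lfloor\log_2(n-2)\rfloor$. There are waiting states $z\in\{0,1\}^d$ with reward vector $r_0$, and absorbing states $x\in\{0,1\}$ with reward vectors $r_x$. The process starts at a uniform $z$, which $o_0$ reveals. From a waiting state, with probability $\epsilon/H$, it shows a uniform query $Y\in\{1,\dots,d\}$ and moves to the absorbing state $z_Y$. Otherwise it stays where it is. All other observations are blank. This process is trackable.

Consider the run in which no query arrives. In it, let $\delta_t=\E\,\kld{\pi_t}{\nu_0}$, and for $t\ge\ell$ let
\[
M_t=(a_{t-\ell},\dots,a_{t-1}),\qquad e_t=\mmse(z\mid M_t)/d.
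\]
If the query arrives as $o_t$ with $t\ge\ell$, then all action distributions from time $t$ onward are conditionally independent of $z$ given $(M_t,Y)$. By Lemma~\ref{l-path}, each has expected loss at least $c_0e_t$. This arrival time has probability $(1-\epsilon/H)^{t-1}\epsilon/H$, so Lemma~\ref{l-id} gives
\[
\gap(\pi)\ge(1-\epsilon)\kappa\sum_{t\ge0}w_t\delta_t+c_0\epsilon\sum_{t\ge\ell}w_te_t.
\]
Apply \eqref{e-mi} with $\mathbb{Q}=\nu_0^{\otimes\ell}$, and use the chain rule. Since the entropy of a Bernoulli variable is at most twice its standard deviation,
\[
\sum_{u=t-\ell}^{t-1}\delta_u\ge I(h_{t-\ell};M_t)\ge I(z;M_t)\ge d\,(\log2-2\sqrt{e_t})\ge d\,(\log2-\epsilon-e_t/\epsilon).
\]
Because the weights are nonincreasing, $\sum_{t\ge\ell}w_t\sum_{u=t-\ell}^{t-1}\delta_u\le\ell\sum_uw_u\delta_u$. Hence
\[
\gap(\pi)\ge\sum_{t\ge\ell}w_t\Big(\frac{(1-\epsilon)\kappa d}{\ell}\,(\log2-\epsilon-e_t/\epsilon)+c_0\epsilon\,e_t\Big).
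\]
As $d/\ell\to0$, the coefficient of $e_t$ is eventually positive. Also $\sum_{t\ge\ell}w_t\ge1-\epsilon-\ell/H$ and $d\log2\sim\log n$. Letting $\epsilon\to0$ after taking the limit gives the bound.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{e-ex2}]
Let $\Sc=\Z/n\Z$, $d=n-1$ and $\theta=\sqrt{\epsilon/H}$. State $0$ has reward vector $r_1$, and all other states have $r_0$. The state $s_0$ is uniform and $o_0$ is blank. At each step $s_t=s_{t-1}-U_t$, with $U_t$ uniform. The observation is $(U_t,O_t)$, where $O_t=j$ with probability proportional to $\exp(\theta\mathbf 1\{j=s_t\})$.

Put $Y_t=U_1+\dots+U_t$ and $X_t=O_t+Y_t$. The $Y_t$, $t\ge1$, are independent and uniform, and are independent of $s_0$ and of the $X_t$. Given $s_0$, the $X_t$ are independent samples slightly biased towards $s_0$. Let $\xi_t$ be the posterior of $s_0$, so that
\[
\xi_t(i)\propto\exp\big(\theta\,\#\{u\le t:X_u=i\}\big).
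\]
The optimal policy at time $t$ is $\nu_{x_t}$, where $x_t=\xi_t(Y_t)$. We may assume that $\gap(\pi)\le\kappa n\log(H)/\ell$, so that $\gap(\pi)\to0$.

\emph{Step 1: removing the bias.} Let $\Prob_0$ be the law of the history when the $X_t$ are uniform. We regard $\xi_t$ and $x_t$ as the same functions of the history under both laws. The density of the true law of $h_t$ with respect to $\Prob_0$ is
\[
\frac1n\sum_i\prod_{u\le t}\frac{n\,e^{\theta\mathbf 1\{X_u=i\}}}{n-1+e^\theta}
\ge\Big(\frac{n\,e^{\theta/n}}{n-1+e^\theta}\Big)^t\ge e^{-\theta^2t/8}\ge(1-\epsilon/H)^t,
\]
by the AM--GM inequality and Hoeffding's lemma. From now on all expectations and information quantities refer to $\Prob_0$. With $\delta_t=\E\,\kld{\pi_t}{\nu_{x_t}}$, Lemmas~\ref{l-id} and~\ref{l-path} give
\begin{equation}\label{e-null}
\gap(\pi)\ge(1-\epsilon)\kappa\sum_tw_t\delta_t\ge c_0\sum_tw_t\,\E(x_t-\hat x(\pi_t))^2.
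\end{equation}
Let $M_t$ list the triples $(a_{u-1},X_u,Y_u)$ for $\max\{1,t-\ell\}\le u\le t$. It determines the window, and hence $\pi_t$. Under $\Prob_0$, the history up to time $t$ and the later triples are therefore conditionally independent given $M_t$. We refer to this as the Markov property.

\emph{Step 2: the window must track the counts.} Let $S_t\in\Z^d$ count the occurrences of $1,\dots,d$ among $X_1,\dots,X_t$, and let $v_t=\mmse(S_t\mid M_t)$. We show that $v_T=o(H)$ for some $T\in[H/\epsilon,2H/\epsilon]$.

For $t\ge1$, the variable $Y_t$ is independent of the pair formed by $\xi_t$ and the rest of $M_t$. So $\E(x_t-\hat x(\pi_t))^2\ge\mmse(\xi_t\mid M_t)/n$. The times in $[H/\epsilon,2H/\epsilon]$ have total weight bounded away from zero. By \eqref{e-null}, one of them satisfies $\mmse(\xi_T\mid M_T)=o(1)$.

Let $Z=\theta(S_T-\E S_T)$. Its fourth moment is bounded, since $\theta^2T\le2$. Also
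\[
Z(i)=\log\xi_T(i)-\frac1n\sum_j\log\xi_T(j).
\]
For fixed $K$, the entries of $\xi_T$ are bounded below on the event $\|Z\|_2\le K$. On that event $Z$ is thus a $C_K$-Lipschitz function of $\xi_T$, where $C_K$ depends only on $K$ and $n$. An mmse is half the mean squared distance between two conditionally independent copies. Splitting according to whether both copies of $Z$ have norm at most $K$ gives
\[
\mmse(Z\mid M_T)\le C_K^2\,\mmse(\xi_T\mid M_T)+4\,\E\|Z\|_2^4/K^2.
\]
Since $K$ is arbitrary, the left side is $o(1)$, and so $v_T=o(H)$.

For $s<t$, put $v_{s,t}=\mmse(S_t-S_s\mid M_s,M_t)$. The Markov property gives
\[
v_t\ge\mmse(S_t\mid M_s,M_t)=v_s+v_{s,t}.
\]
In particular $v_t$ is nondecreasing. Telescoping, we obtain for every lag $m\le T$
\begin{equation}\label{e-lag}
\sum_{t=m}^Tv_{t-m,t}\le m\,v_T.
\end{equation}

\emph{Step 3: every time scale contributes information.} In this step $C_n$ denotes constants that depend only on $n$. Fix a large integer $B$, let $m_j=(\ell+1)B^j$, and let $J$ be the largest integer with $m_J\le\epsilon H$. Since $\log\ell\ll\log H$, we have $J\sim\log H/\log B$.

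Fix $t\in[m_J,T]$ and $1\le j\le J$, and put $s=t-m_j$, $s'=t-m_{j-1}$ and $F=S_{s'}-S_s$. By the Markov property, and because $F$ is independent of $M_s$,
\[
I(M_t;M_{s'})-I(M_t;M_s)=I(M_t;M_{s'}\mid M_s)\ge I(M_t;F\mid M_s)=\Ent(F)-\Ent(F\mid M_s,M_t).
\]
The vector $F$ is multinomial with at least $m_j/2$ trials. By Stirling's formula its atoms have mass at most $C_nm_j^{-d/2}$, so $\Ent(F)\ge\frac d2\log m_j-C_n$. For the conditional entropy, add an independent uniform point of $[0,1)^d$ to $F$. The maximum entropy property of the Gaussian and Jensen's inequality then give
\[
\Ent(F\mid M_s,M_t)\le\tfrac d2\log\big(1+\mmse(F\mid M_s,M_t)\big)+C_n.
\]
Finally, $F=(S_t-S_s)-(S_t-S_{s'})$ implies $\mmse(F\mid M_s,M_t)\le2v_{s,t}+2m_{j-1}$. Combining these bounds with $\log(1+x)\le x$,
\[
I(M_t;M_{t-m_{j-1}})-I(M_t;M_{t-m_j})\ge\frac d2\log B-C_n-\frac{dB}{2}\,\frac{v_{t-m_j,t}}{m_j}.
\]
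Sum over $j$, and then over $t\in[m_J,T]$ with weights $w_t$. These weights have total at least $1-2\epsilon-e^{-1/\epsilon}\ge1-3\epsilon$. By \eqref{e-lag} and $w_t\le1/H$, the last terms contribute at most $dBJv_T/(2H)=o(\log H)$. Therefore
\begin{equation}\label{e-scales}
\sum_{t=m_J}^Tw_t\,I(M_t;M_{t-\ell-1})\ge\Big((1-3\epsilon)\Big(\frac d2-\frac{C_n}{\log B}\Big)-o(1)\Big)\log H.
\end{equation}

\emph{Step 4: the information must be paid for.} Let $s=t-\ell-1\ge0$, so that $M_t$ consists exactly of the triples with indices $s+1,\dots,t$. Let $\hat\xi$ be $\xi_s$ with its entries rounded down to multiples of $1/\ell$, and put $\Gamma=(Y_s,\hat\xi)$. This is a function of $h_s$ with entropy $O(\log\ell)$.

Apply \eqref{e-mi} conditionally on $\Gamma$. As the reference law, take the $X_u$ and $Y_u$ to be uniform and draw $a_u$ from $\nu_{\hat\xi(Y_u)}$. The chain rule gives
\[
I(M_t;M_s)\le\Ent(\Gamma)+I(M_t;h_s\mid\Gamma)\le O(\log\ell)+\sum_{u=s}^{t-1}\E\,\kld{\pi_u}{\nu_{\hat\xi(Y_u)}}.
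\]
For these $u$ we have $\|\xi_u-\hat\xi\|_\infty\le e^{\theta\ell}-1+1/\ell=O(1/\ell)$, because $\ell=H^{o(1)}$. Each map $x\mapsto\log\nu_x(a)$ is Lipschitz, so the $u$th summand is at most $\delta_u+O(1/\ell)$. Since the weights are nonincreasing,
\begin{equation}\label{e-pay}
\sum_{t=m_J}^Tw_t\,I(M_t;M_{t-\ell-1})\le(\ell+1)\sum_uw_u\delta_u+O(\log\ell).
\end{equation}

Together, \eqref{e-null}, \eqref{e-scales} and \eqref{e-pay} show that
\[
\liminf\frac{\ell\,G(n,H,\ell)}{\log H}\ge(1-\epsilon)(1-3\epsilon)\,\kappa\,\Big(\frac{n-1}{2}-\frac{C_n}{\log B}\Big).
\]
Let $B\to\infty$ and $\epsilon\to0$.
\end{proof}

\end{document}
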